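# Short proofs of two bounds in Lagrange random variate generation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Devroye's two generators for generalized Lagrange distributions each depend on one estimate. The first bounds the expected number of generations in a subcritical Galton-Watson process. The second bounds the Poisson-delta, negative binomial-delta and binomial-delta probabilities uniformly in the offspring parameters (with $m\ge2$ and $mp<1$ in the binomial $(m,p)$ case). We prove the first with one telescoping sum. We prove the second by conditioning, which avoids all remainder terms in Stirling's formula and gives the best constant for each of the three families.

## 1. Lagrange probability distributions.

Devroye (1992) proposed two generators for the generalized Lagrange probability distributions (GLPD) of Consul and Shenton (1972): the branching process method and the uniform bounding method. His main results, Properties 6 and 7 of that paper, control their running times. This note gives short proofs of both, in slightly stronger form. We begin with the classical formula that defines the family, writing $[t^n]$ for the coefficient of $t^n$.

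**PROPERTY 1 (Lagrange).** *Let $f$ and $y$ be analytic near $0$, with $f(0)\ne0$. Near $0$ there is a unique analytic $g$ with $g(0)=0$ and $g(s)=sf(g(s))$, and*
$$[s^i]\,y(g(s))=\frac1i\,[t^{i-1}]\,y'(t)f(t)^i,\qquad i\ge1 .$$

From now on $f$ and $y$ are probability generating functions, $f(0)>0$, and $\mu=f'(1)$. If $\mu\le1$, the law with generating function $y(g(s))$ is called the $(f,y)$ GLPD. The delta GLPD has $y(s)=s^k$ with $k\ge1$, so its probabilities are
$$p_i=\frac ki\,\mathbf P\{S_i=i-k\},\qquad i\ge k, \tag{1}$$
where $S_i$ has generating function $f^i$. When $\mu>1$, we still define $p_i$ by (1). Three families concern us.

A. THE POISSON-DELTA (BOREL-TANNER) GLPD. Here $f(s)=e^{\lambda(s-1)}$ with $\lambda>0$, and $S_i$ is Poisson $(\lambda i)$.

B. THE NEGATIVE BINOMIAL-DELTA GLPD. Here $f(s)=((1-p)/(1-ps))^m$ with real $m>0$ and $0<p<1$, and $S_i$ is negative binomial $(mi,p)$.

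C. THE BINOMIAL-DELTA GLPD. Here $f(s)=(1-p+ps)^m$ with $m$ a positive integer, and $S_i$ is binomial $(mi,p)$.

Devroye bounds (1) by maximizing over the parameter in each family and substituting the maximizer. In cases B and C, this leaves a quotient of three gamma functions or factorials, which requires Stirling's formula with error control from both sides. Sharp estimates for point probabilities of this kind were later studied by Zeng and Zhao (2001) and by Baillon, Cominetti and Vaisman (2016). The latter give, for example, the bound $1/(\sigma\sqrt{2e})$ for a binomial or Poisson law with standard deviation $\sigma$. Such a bound depends on the parameters, while the generator needs one that does not.

In section 4 we use the fact that a bound on $\mathbf P\{S=j\}$ that depends only on $j$ is preserved under mixing. Thus case B follows from case A, and case C follows from the case of a fair coin. The two mixtures are well known. The first goes back to Greenwood and Yule (1920). Reduction to fair coins is a standard device in anticoncentration; see the two-stage rounding trick in Doerr (2018), or Juškevičius and Kurauskas (2019, section 4). What we add is their application to (1).

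The only numerical estimates needed are the textbook inequalities of Stirling (Feller, 1968, section II.9) and Wallis: for integers $j\ge1$,
$$j!\ge\sqrt{2\pi j}\,(j/e)^j,\qquad\qquad \binom{2j}{j}4^{-j}\le\frac1{\sqrt{\pi j}} . \tag{2}$$
The second holds because its left side equals $\pi^{-1}\int_{-\pi/2}^{\pi/2}\cos^{2j}t\,dt$, and $\cos t\le e^{-t^2/2}$ on that interval.

## 2. The size of a branching process.

Consider a Galton-Watson process with offspring generating function $f$, started from $Y$ ancestors, where $Y$ has generating function $y$. Let $N$ count all its members, including the ancestors. The next fact is classical (see Otter, 1949). We include the usual argument because it shows that the first generator is correct.

**PROPERTY 2.** *Let $f(0)>0$ and $\mu\le1$. For each $s\in[0,1]$, the equation $u=sf(u)$ has exactly one root $g(s)$ in $[0,1]$. Moreover, $N$ is almost surely finite and has the $(f,y)$ GLPD.*

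PROOF. Either $f$ is linear with slope $1-f(0)$, or $f'$ increases strictly to $\mu$. In both cases $f'<1$ on $[0,1)$, so $u-sf(u)$ is strictly increasing and has at most one zero.

For one ancestor, put $g(s)=\mathbf E\{s^N;\,N<\infty\}$. Conditioning on the number of children gives $g(s)=sf(g(s))$. Hence $g(s)$ is the root, and $g$ is the function of Property 1. At $s=1$ the root is $1$, so $N$ is almost surely finite. With $Y$ ancestors, independence gives $\mathbf Es^N=y(g(s))$. ∎

## 3. The branching process method.

Devroye's first generator draws one whole generation at a time.

```
Branching process method.

generate Y with generating function y
N ← Y,  Z ← Y
while Z > 0 do
    Z ← a new variate with generating function f^Z
    N ← N + Z
return N
```

Let $T$ be the number of passes through the loop, which is the number of nonempty generations. Write $H_k=1+\frac12+\dots+\frac1k$. Let $\log_+z$ equal $\log z$ for $z\ge1$ and $z-1$ for $0\le z<1$.

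**PROPERTY 3.** *Let $\mu<1$.*

*(a) If $Y=1$, then* $\displaystyle \mathbf ET\le1+\frac{1-f(0)}{1-\mu}$.

*(b) If $Y=k\ge1$, then* $\displaystyle \mathbf ET\le\frac{H_k}{1-\mu}\le\frac{1+\log k}{1-\mu}$.

*(c) For general $Y$,* $\displaystyle \mathbf ET\le\frac{1+\mathbf E\log_+Y}{1-\mu}\le\frac{1+\log_+\mathbf EY}{1-\mu}$.

PROOF. Let $s_0=0$ and $s_{n+1}=f(s_n)$. Then $s_n$ is the probability that a given ancestor's line is empty in generation $n$. So for $Y=k$ we have $\mathbf P\{T>n\}=1-s_n^k$.

Put $\Phi(s)=s+s^2/2+\dots+s^k/k$, so that $(1-s)\Phi'(s)=1-s^k$. The convex function $\Phi$ lies above its tangent at $s$, and the convex function $f$ lies above its tangent at $1$. Therefore, on $[0,1]$,
$$\Phi(f(s))-\Phi(s)\ \ge\ \Phi'(s)\,(f(s)-s)\ \ge\ \Phi'(s)(1-\mu)(1-s)\ =\ (1-\mu)(1-s^k).$$
Take $s=s_n$ and sum over $n\ge l$:
$$(1-\mu)\sum_{n\ge l}\mathbf P\{T>n\}\le\Phi(1)-\Phi(s_l).$$
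The choice $l=k=1$ gives (a), and $l=0$ gives (b). For (c), average (b) over $Y$, noting that $T=0=1+\log_+0$ when $Y=0$. Then apply Jensen's inequality to the concave function $\log_+$. ∎

This contains Devroye's Property 6, where the logarithmic bounds have an additional term $1$. His proof treats (a) by induction, and (b) by splitting a series at a chosen index.

Telescoping a potential is the basic idea of drift analysis (see Lengler, 2017), and we do not claim the expressions in (b) as new. The logarithmic one appears in the multiplicative drift theorem of Doerr, Johannsen and Winzen (2012). The harmonic one comes from the variable drift theorem for finite integer state spaces (see Hwang and Witt, 2019). Here the potential is applied to the deterministic sequence $s_n$, so that (a) and (b) are cases of a single inequality.

## 4. The uniform bounding method.

The second generator uses rejection from a bound on (1) that is free of the offspring parameters.

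**PROPERTY 4.** *Let $k\ge1$. Then $p_k\le1$ and*
$$p_i\le\frac{ck}{i\sqrt{i-k}},\qquad i>k,$$
*where*

- *$c=1/\sqrt{2\pi}$ for the Poisson-delta GLPD with $\lambda>0$;*
- *$c=1/\sqrt{2\pi}$ for the negative binomial-delta GLPD with $m>0$ and $0<p<1$;*
- *$c=1/\sqrt\pi$ for the binomial-delta GLPD with $p\le1/2$, and hence whenever $m\ge2$ and $mp\le1$.*

PROOF. The bound on $p_k$ is immediate from (1). For $j=i-k\ge1$, we must show that $\mathbf P\{S_i=j\}\le c/\sqrt j$.

On $x\ge0$, the function $x^je^{-x}$ is largest at $x=j$. By (2), a Poisson variable with any mean $x$ therefore equals $j$ with probability
$$\frac{x^je^{-x}}{j!}\le\frac{(j/e)^j}{j!}\le\frac1{\sqrt{2\pi j}} .$$
By conditioning, the same bound holds when the mean is random. This also covers the negative binomial $S_i$, which is Poisson with mean $Gp/(1-p)$ for $G$ gamma with shape $mi$ and scale $1$. Indeed, $\mathbf E\,e^{(s-1)Gp/(1-p)}=((1-p)/(1-ps))^{mi}$.

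For the binomial $S_i$, take $mi$ fair coins, keep each independently with probability $2p$, toss those kept, and count the heads. If $n$ coins are kept, the chance of $j$ heads is $b_n=\binom nj2^{-n}$, which vanishes for $n<j$. For $n>j$, the ratio $b_n/b_{n-1}=n/(2n-2j)$ is at least $1$ exactly when $n\le2j$. So $b_n\le b_{2j}\le1/\sqrt{\pi j}$ for every $n$, by (2). Averaging over $n$ finishes the proof. ∎

This contains Devroye's Property 7, whose constants in the three cases are $1/\sqrt{2\pi}$, $e^{1/12}/\sqrt{2\pi}$ and $e^{1/24}/\sqrt\pi$. Both of his bounds are now proved. We close with three remarks.

THE CONSTANTS. For any fixed $k$, none of the three constants can be lowered over its family, even under the restriction $\mu<1$. In the Poisson family, $\lambda=j/i$ gives
$$\mathbf P\{S_i=j\}=\frac{(j/e)^j}{j!}\sim\frac1{\sqrt{2\pi j}}\qquad(j\to\infty).$$
Each of these Poisson offspring laws is the limit, as $m\to\infty$, of negative binomial laws with the same mean. In the binomial family, take $m=2$ and let $p\uparrow1/2$. Then $\mathbf P\{S_i=j\}$ tends to $\binom{2i}{i-k}4^{-i}$, which is asymptotic to $1/\sqrt{\pi j}$ as $j\to\infty$. ∎

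OTHER OFFSPRING LAWS. If $f$ is any mixture of Poisson laws, then so is $f^i$, and the proof gives $c=1/\sqrt{2\pi}$. If $f(s)=\varphi((1+s)/2)$ for a probability generating function $\varphi$, then $S_i$ counts the heads in a random number of fair tosses, and the proof gives $c=1/\sqrt\pi$. ∎

THE GENERATOR. Take a distribution covered by Property 4 with $\mu\le1$, so that $\sum_i p_i=1$. The function
$$h(x)=\frac{ck}{(k+x)\sqrt x},\qquad x>0,$$
is decreasing, so $p_{k+\lceil x\rceil}\le h(x)$. Its integral over $(0,x)$ is $2c\sqrt k\arctan\sqrt{x/k}$. Devroye bounds such a curve by two powers of $x$, but one can also invert the integral directly.

```
Uniform bounding method.

A ← 1 + πc√k
repeat
    generate independent U, V, W uniform on (0,1)
    if AU ≤ 1 then (N, B) ← (k, 1)
    else X ← k tan²(πV/2)
         (N, B) ← (k + ⌈X⌉, h(X))
until WB ≤ p_N
return N
```

An iteration takes the first branch with probability $1/A$. It takes the second, with $X\in dx$, with probability $h(x)\,dx/A$. It therefore halts with output $i$ with probability $p_i/A$, for every $i\ge k$. The output has the required law, and the expected number of iterations is $1+\pi c\sqrt k$, compared with $1+4c\sqrt k$ in Devroye (1992). ∎
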